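# A short proof of a strong convergence theorem for the multiple-set split feasibility problem in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Khan, Abbas and Shehu for a consistent split feasibility problem involving demiclosed multi-valued quasi-nonexpansive mappings and a uniformly Lipschitzian total asymptotically strict pseudocontraction. The proof needs no case distinction, no preliminary bound on the iterates and no projection onto the solution set. It uses their hypotheses except for two summability conditions, and it shows that the limit is the solution of least norm.

*Mathematics Subject Classification.* 47H09, 47J25.

*Key words and phrases.* Split feasibility problem, multi-valued quasi-nonexpansive mapping, total asymptotically strict pseudocontraction, strong convergence, minimum-norm solution.

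## 1. Introduction

Throughout, $H,H_1,H_2$ are real Hilbert spaces and $A:H_1\to H_2$ is a bounded linear operator with adjoint $A^*$. Given $C\subset H_1$ and $Q\subset H_2$, the split feasibility problem asks for a point of
$$\Omega:=\{x\in C: Ax\in Q\}.\tag{1.1}$$
For closed convex sets the problem goes back to Censor and Elfving [2], and Byrne's CQ algorithm [1] is the standard method for it. Here $C$ and $Q$ are fixed-point sets of mappings of the following two kinds. We write $F(\cdot)$ for the fixed-point set, $CB(H)$ for the family of nonempty closed bounded subsets of $H$, and $\tilde H$ for the Hausdorff metric.

**Definition 1.1.** A mapping $S:H\to CB(H)$ is *quasi-nonexpansive* if $F(S)=\{p:p\in Sp\}$ is nonempty and $\tilde H(Sx,Sp)\le\|x-p\|$ whenever $x\in H$ and $p\in F(S)$.

**Definition 1.2.** A mapping $T:H\to H$ is a *total asymptotically strict pseudocontraction* if, for all $x,y\in H$ and $n\ge1$,
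$$\|T^nx-T^ny\|^2\le\|x-y\|^2+k\|(x-y)-(T^nx-T^ny)\|^2+\mu_n\phi(\|x-y\|)+\xi_n.\tag{1.2}$$
Here $k\in[0,1)$, the sequences $\mu_n,\xi_n\ge0$ tend to $0$, and $\phi:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing with $\phi(0)=0$.

This is the usual definition [4, 12] and the one used in the proof in [5]. The definition printed in [5] omits the exponent $n$; see Remark 3.2.

From now on $C:=\bigcap_{i\ge1}F(S_i)$ and $Q:=F(T)$, where $S_i:H_1\to CB(H_1)$ and $T:H_2\to H_2$. For this problem Chang et al. [3] studied an iteration whose strong convergence they obtained under a semi-compactness assumption. To remove that assumption, Khan, Abbas and Shehu [5] inserted a factor $1-\alpha_n$. Starting from any $x_1\in H_1$, their scheme is
$$\begin{cases}u_n=(1-\alpha_n)x_n,\qquad y_n=u_n+\gamma A^*(T^n-I)Au_n,\\[2pt] x_{n+1}=\beta_{0,n}y_n+\sum_{i=1}^\infty\beta_{i,n}w_{i,n},\qquad w_{i,n}\in S_iy_n.\end{cases}\tag{1.3}$$

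**Theorem 1.1** ([5, Theorem 3.2]). *Let the $S_i$ be quasi-nonexpansive and demiclosed at the origin, and let $T$ be a uniformly Lipschitzian total asymptotically strict pseudocontraction, with the mappings and parameters subject to conditions (1)–(4) of Section 3. If $\sum\mu_n<\infty$, $\sum\xi_n<\infty$ and $\Omega\ne\emptyset$, then the sequence $\{x_n\}$ in (1.3) converges strongly to a point of $\Omega$.*

The proof in [5] first bounds the iterates and then treats two cases, according to whether their distance to a solution is eventually monotone, in the manner of Maingé [7]. It quotes a demiclosedness principle, an inequality for uniformly convex spaces and two lemmas on recursions.

We know of no later proof of this theorem, but related iterations have shorter treatments. A concise example is that of Khatibzadeh and Mohebbi [6, Theorem 2.3]. They project onto the solution set, which must first be known to be closed and convex, bound the iterates, and leave the two cases to a lemma of Saejung and Yotkaew [9]. Their theorem does not cover (1.3), because of the powers $T^n$ (Remark 3.1).

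**Question.** Can Theorem 1.1 be proved directly, without the bound, the projection or the two cases?

We show that it can. We construct a number $\ell$, depending on the iterates but not on $p$, such that
$$\limsup_{n\to\infty}\|x_n-p\|^2\le\|p\|^2-\ell\qquad\text{for every }p\in\Omega.\tag{1.4}$$
The number $\ell$ is a lower limit, and a subsequence attaining it produces a point $z\in\Omega$ with $\|z\|^2\le\ell$. Taking $p=z$ in (1.4) ends the proof.

Several ingredients are known. The estimate for $y_n$ is the usual one [5, 8]. Dividing the residual by $\alpha_n$ and passing to an extremal subsequence is a device from the literature on split problems; see, for instance, [13]. Lower semicontinuity of the distance is used in a similar way in [6]. The passage from $T^n$ to $T$ follows Schu [10], and the end of Step 3 reproves the demiclosedness principle of [12].

The simplification comes from choosing the subsequence independently of the solution $p$, so that the subsequence itself supplies the limit. To handle the powers $T^n$, we carry half of each residual over to the next step.

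## 2. Preliminaries

Weak convergence is denoted by $\rightharpoonup$.

**Definition 2.1.** A mapping $S:H\to CB(H)$ is *demiclosed at the origin* if $a_n\rightharpoonup a$ and $d(a_n,Sa_n)\to0$ together imply $a\in Sa$. A mapping $T:H\to H$ is *uniformly $L$-Lipschitzian* if every power $T^n$, $n\geq 1$, is $L$-Lipschitz.

We need two elementary facts. The second is the simplest form of a lemma of Xu [11].

**Lemma 2.1.** *Let $\{a_i\}\subset H$ be a bounded finite or countable family, let $\lambda_i\ge0$ with $\sum\lambda_i=1$, and put $\bar a=\sum\lambda_ia_i$. For every $p\in H$,*
$$\|\bar a-p\|^2+\sum\lambda_i\|a_i-\bar a\|^2=\sum\lambda_i\|a_i-p\|^2.$$

*Proof.* Expand $\|(a_i-\bar a)+(\bar a-p)\|^2$ and use $\sum\lambda_i(a_i-\bar a)=0$. □

**Lemma 2.2.** *Let $\alpha_n\in(0,1)$ with $\sum\alpha_n=\infty$. If real sequences satisfy $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nt_n$ for all large $n$, then $\limsup s_n\le\limsup t_n$ in $[-\infty,\infty]$.*

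*Proof.* Let $b>\limsup t_n$ be real. From some index $N$ on, $s_{n+1}-b\le(1-\alpha_n)(s_n-b)$. Hence $s_{n+1}-b\le(s_N-b)\prod_{j=N}^n(1-\alpha_j)\to0$. □

## 3. Main results

The standing conditions are as follows.

1. Each $S_i:H_1\to CB(H_1)$ is quasi-nonexpansive and demiclosed at the origin, and $S_ip=\{p\}$ for all $p\in C$.
2. $T:H_2\to H_2$ is uniformly $L$-Lipschitzian and satisfies (1.2). There are $M_0,M_1>0$ with $\phi(\lambda)\le M_0\lambda^2$ for $\lambda>M_1$.
3. $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\mu_n=o(\alpha_n)$ and $\xi_n=o(\alpha_n)$.
4. $\beta_{i,n}\in(0,1)$, $\sum_{i\ge0}\beta_{i,n}=1$ for each $n$, and $\liminf_n\beta_{0,n}\beta_{i,n}>0$ for each $i\ge1$. Also $\gamma>0$ and $\gamma\|A\|^2<1-k$.

**Theorem 3.1.** *Assume (1)–(4) and $\Omega\ne\emptyset$. Then every sequence $\{x_n\}$ generated by (1.3) converges strongly to a point of $\Omega$. This point is the unique element of $\Omega$ of least norm.*

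*Proof.* Put
$$R_n=I-T^n,\qquad v_n=Au_n,\qquad w_{0,n}=y_n,\qquad c=\gamma(1-k-\gamma\|A\|^2)>0.$$
Expanding the left side of (1.2) turns that inequality into
$$(1-k)\|R_nx-R_ny\|^2\le2\langle x-y,R_nx-R_ny\rangle+\mu_n\phi(\|x-y\|)+\xi_n.\tag{3.1}$$

**Step 1: inequality (1.4).** Let $p\in\Omega$. We estimate the three parts of (1.3) in turn. Lemma 2.1, applied to $u_n=(1-\alpha_n)x_n+\alpha_n0$, gives
$$\|u_n-p\|^2+\alpha_n\|u_n\|^2\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n\|p\|^2.\tag{3.2}$$

Since $y_n=u_n-\gamma A^*R_nv_n$ and $R_nAp=0$, inequality (3.1) gives
$$\begin{aligned}\|y_n-p\|^2&\le\|u_n-p\|^2-2\gamma\langle v_n-Ap,R_nv_n\rangle+\gamma^2\|A\|^2\|R_nv_n\|^2\\&\le\|u_n-p\|^2-c\|R_nv_n\|^2+\gamma\mu_n\phi(\|v_n-Ap\|)+\gamma\xi_n\\&\le\|u_n-p\|^2-c\|R_nv_n\|^2+\alpha_n\varepsilon_n(1+\|p\|^2+\|u_n\|^2).\end{aligned}\tag{3.3}$$
The last line uses $\phi(\lambda)\le\phi(M_1)+M_0\lambda^2$, with
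$$\varepsilon_n:=\gamma\big(1+\phi(M_1)+2M_0\|A\|^2\big)\frac{\mu_n+\xi_n}{\alpha_n}\to0.$$

For $i\ge1$ we have $S_ip=\{p\}$, so $\|w_{i,n}-p\|\le\tilde H(S_iy_n,S_ip)\le\|y_n-p\|$. Thus the series in (1.3) converges, and Lemma 2.1 gives
$$\|x_{n+1}-p\|^2+\sum_{i\ge0}\beta_{i,n}\|w_{i,n}-x_{n+1}\|^2\le\|y_n-p\|^2.\tag{3.4}$$

Define $r_n\geq 0$ and, for $n\ge2$, $E_n$ by
$$2r_n=c\|R_nv_n\|^2+\sum_{i\ge0}\beta_{i,n}\|w_{i,n}-x_{n+1}\|^2,\qquad E_n=(1-\varepsilon_n)\|u_n\|^2+\frac{r_n+(1-\alpha_n)r_{n-1}}{\alpha_n},$$
and let $\ell=\liminf E_n\in[0,\infty]$. None of these quantities depends on $p$. With $s_n=\|x_n-p\|^2+r_{n-1}$, the sum of (3.2), (3.3) and (3.4) reads
$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\big(\|p\|^2-E_n+\varepsilon_n(1+\|p\|^2)\big).$$
Lemma 2.2 now yields (1.4). In particular $\ell<\infty$, because $\Omega\neq\emptyset$.

**Step 2: the point $z$.** Choose an infinite set $J$ of indices along which $E_n\to\ell$. Since $\varepsilon_n\to0$ and $\alpha_n\to0$, the definition of $E_n$ shows that $\{u_n\}_{n\in J}$ is bounded and that
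$$r_n\to0\quad\text{and}\quad r_{n-1}\to0\qquad\text{along }J.$$
After shrinking $J$, we may assume that $u_n\rightharpoonup z$ along $J$. Weak lower semicontinuity of the norm gives $\|z\|^2\le\ell$.

**Step 3: $z\in\Omega$.** In this step, convergence in $n$ is along $J$. By condition (4), $\liminf_n\beta_{i,n}>0$ for every $i\ge0$. Hence $r_n\to0$ implies
$$R_nv_n\to0,\qquad y_n-u_n\to0,\qquad w_{i,n}-x_{n+1}\to0\quad\text{for each }i\ge0.\tag{3.5}$$
So $y_n\rightharpoonup z$ and $d(y_n,S_iy_n)\le\|w_{0,n}-w_{i,n}\|\to0$ for each $i\geq1$. Since each $S_i$ is demiclosed, $z\in C$.

Because $r_{n-1}\to0$, (3.5) also holds with $n-1$ in place of $n$, and this gives $x_n-u_{n-1}\to0$. Moreover $x_n-u_n=\alpha_nu_n/(1-\alpha_n)\to0$. Therefore $v_n-v_{n-1}\to0$, and
$$\begin{aligned}\|v_n-Tv_n\|&\le\|R_nv_n\|+L\|R_{n-1}v_n\|\\&\le\|R_nv_n\|+L\|R_{n-1}v_{n-1}\|+L(1+L)\|v_n-v_{n-1}\|\to0.\end{aligned}$$
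For each fixed $m\geq1$, telescoping gives $\|R_mv_n\|\le(1+mL)\|v_n-Tv_n\|\to0$. Apply (3.1) with index $m$ to $x=Az$ and $y=v_n$, and let $n\to\infty$. Since $v_n\rightharpoonup Az$, the inner product tends to $0$, so
$$(1-k)\|Az-T^mAz\|^2\le\mu_m\,\phi\Big(\sup_{n\in J}\|Az-v_n\|\Big)+\xi_m.$$
Thus $T^mAz\to Az$ as $m\to\infty$. By continuity, $TAz=\lim_mT^{m+1}Az=Az$. Hence $z\in\Omega$.

**Conclusion.** Taking $p=z$ in (1.4), we obtain for the whole sequence
$$\limsup_{n\to\infty}\|x_n-z\|^2\le\|z\|^2-\ell\le0,$$
so $x_n\to z$. For any $p\in\Omega$, (1.4) now gives $\|z-p\|^2\le\|p\|^2-\|z\|^2$. Hence $\|p\|>\|z\|$ unless $p=z$. □

Theorem 3.1 contains Theorem 1.1. It also gives the single-valued version, [5, Corollary 3.3].

**Corollary 3.2.** *Let $S_i:H_1\to H_1$, $i\ge1$, be single-valued quasi-nonexpansive mappings that are demiclosed at the origin. Assume (2)–(4) and $\Omega\ne\emptyset$. Then the sequence (1.3), with $w_{i,n}=S_iy_n$, converges strongly to the element of $\Omega$ of least norm.*

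*Proof.* The mappings $x\mapsto\{S_ix\}$ satisfy condition (1). □

**Remark 3.1.** The term $r_{n-1}$ appears in $E_n$ because a small residual at isolated indices is not enough. Take $A=I$, $S_ix=\{x\}$ and $T=-I$, so that $\Omega=\{0\}$. For even $n$ the map $u_n\mapsto x_{n+1}$ is the identity, and $r_n=0$ wherever $u_n$ lies. In particular, the hypothesis of demiclosedness along subsequences in [6, condition (2.1)] can fail for (1.3).

Control of two consecutive residuals supplies the passage from $T^n$ to $T$ along a subsequence, which is only asserted in Case 2 of [5]. Inequality (1.4) likewise replaces a step in Case 1 of [5], where $\langle u_n-z,z\rangle\to0$ is used although $z$ has been obtained only as the weak limit of a subsequence.

**Remark 3.2.** The missing exponent in [5, Definition 1.1(f)] must be read as a misprint, since Theorem 1.1 is false if (1.2) is imposed only with $T$ in place of $T^n$. To see this, take $H_1=\mathbb R$, $H_2=\mathbb R^2$, $Ax=(x,x)$, $S_ix=\{x\}$ and $T(s,t)=-(s+t,\rho t)$ with $\rho=0.99$. Then $\Omega=\{0\}$, and
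$$T^n(s,t)=(-1)^n\big(s+100(1-\rho^n)t,\ \rho^nt\big),$$
so $T$ is uniformly Lipschitzian. We have $\langle v,(I-T)v\rangle\ge\|v\|^2$ and $\|I-T\|\le3$. Hence the inequality without exponents holds with $k=7/9$ and $\mu_n=\xi_n=0$, and $\gamma=1/10$ is admissible. The scheme becomes
$$x_{n+1}=(1-\alpha_n)\,\frac{8+(-1)^n(101-99\rho^n)}{10}\,x_n.$$
The fraction never vanishes, and its modulus eventually exceeds $9$. So $|x_n|\to\infty$ whenever $x_1\ne0$.
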